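# The Optimal Dataset-Size Dependence of Black-Box Variational Inference with Structured Variational Families

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical models with local variables, the dimension and the condition number of the posterior both grow with the dataset size $N$. Ko, Kim, Kim and Gardner (2024) showed that black-box variational inference (BBVI) with a structured location-scale family succeeds with $\widetilde O(N^3)$ datapoint queries, and they conjectured quadratic growth. We determine the optimal exponent under their assumptions, and it is smaller than two. With $d_y$ local variables per datapoint, the worst-case sample complexity at fixed accuracy is $\widetilde\Theta(N^{1+d_y/(d_y+2)})$. For Gaussian families it is $\widetilde\Theta(N^{1+d_y/(d_y+4)})$. Neither exponent depends on the number of global variables. When the negative log-likelihood of each datapoint is convex, a proximal stochastic gradient method attains the first rate without logarithmic loss, with constants polynomial in the block dimensions.

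## 1 Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014) fits an approximate posterior by stochastic optimization. For strongly log-concave, log-smooth targets, its cost can be bounded in terms of the dimension and the condition number (Domke et al., 2023; Kim et al., 2023). These bounds deteriorate quickly when every datapoint has its own latent variables, since both quantities then grow with the dataset size $N$.

Ko et al. (2024) showed that sparse scale matrices remove part of this growth. Their main theorem gives a sample complexity of $\widetilde O(N^3/\varepsilon)$ for accuracy $\varepsilon$. They conjectured that the dependence on $N$ can be made quadratic.

Quadratic growth is what plain Monte Carlo suggests. Each of the $N$ local blocks must be fitted to squared error $\varepsilon/N$, which takes about $N/\varepsilon$ samples per block. Numerical integration could be faster, but its rate degrades with the number $d_z$ of global variables, which is often much larger than the number $d_y$ of local ones. The optimizer must also cope with a condition number of order $N$.

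We show that both obstacles can be overcome. The main observation is that the global noise can be switched off at a cost of order $d_z$, whatever the size of the dataset. Accurate integration is then needed only in the local directions. Define
$$\alpha=\frac{d_y}{d_y+2},\qquad \alpha_{\rm G}=\frac{d_y}{d_y+4}.$$

1. **General Analysis:** Theorems 1 and 2 analyze a variance-reduced proximal method for any sparsity pattern. With convex components, it uses $O(N(N/\varepsilon)^{\alpha}+N/\varepsilon)$ gradient queries for $\varepsilon\le1$.
2. **Scalable Solution:** Theorem 3 treats hierarchical models without assuming convex components. At fixed accuracy it uses $\widetilde O(N^{1+\alpha})$ queries, or $\widetilde O(N^{1+\alpha_{\rm G}})$ for Gaussian families.
3. **Optimality:** Theorem 4 shows that no algorithm improves either exponent. For $d_y=1$, the optimal rates are $N^{4/3}$ and $N^{6/5}$.

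## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\mathrm D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$. A convex, $K$-smooth function $\phi$ on a Euclidean space satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\|\nabla\phi(x)-\nabla\phi(x')\|^2\le 2K\,\mathrm D_\phi(x,x').\tag{1}$$

### 2.1 Variational Inference

The negative log joint likelihood is $\ell=\sum_{n=1}^N\ell_n$ on $\mathbb R^d$. The component $\ell_n$ depends only on the coordinates in a known set $I_n$. A *query* returns the value and gradient of one component at one point. The *sample complexity* is the number of queries.

**Assumption 1.** The sum $\ell$ is $\mu$-strongly convex, and each $\ell_n$ is $L$-smooth.

The components need not be convex. We put $\kappa=L/\mu$, so the posterior has condition number at most $N\kappa$.

### 2.2 Variational Family

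For $\lambda=(m,C)$, let $q_\lambda$ be the law of $\mathcal T_\lambda u=m+Cu$.

**Assumption 2.** The coordinates of $u$ are i.i.d. with a symmetric density $\varphi$, unit variance and finite fourth moment $k_\varphi$.

These are the assumptions of Ko et al. (2024), with $L$ the largest component smoothness constant. The density $\varphi$ is known, so computations involving only $\varphi$ cost no queries.

Up to a constant, the negative evidence lower bound is $F=f+h$, where
$$f(\lambda)=\mathbb E\,\ell(\mathcal T_\lambda u),\qquad h(\lambda)=-\textstyle\sum_i\log C_{ii}.$$
The energy $f$ is defined for singular $C$ as well. Since $\mathbb E\|\mathcal T_\lambda u\|^2=\|\lambda\|^2$, it is $\mu$-strongly convex and $NL$-smooth (Domke, 2020). Let $\lambda^*=(m^*,C^*)$ minimize $F$. An output $\hat\lambda$ is *$\varepsilon$-accurate* if $\mu\,\mathbb E\|\hat\lambda-\lambda^*\|^2\le\varepsilon$.

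We place the initial location at the origin and take $R\ge1$ with $\mu\|m^*\|^2\le R^2$. For the upper bounds we rescale space so that **$\mu=1$ and $L=\kappa$**. The initialization enters only through
$$\delta_0=N\kappa(R^2+3d),\qquad \Lambda=\log(2+\delta_0/\varepsilon).$$

### 2.3 Scale Parameterization

The matrix $C$ is lower triangular with positive diagonal. It vanishes outside a fixed set of *free* entries. Let $S_n\supseteq I_n$ be the set of columns that have a free entry in some row of $I_n$. The effective dimensionality of Ko et al. is $d^*=\max_n|S_n|$.

Fix any set $\mathcal G$ of *global* columns, possibly empty, and put
$$d_z=|\mathcal G|,\qquad d_y=\max\{1,\ \max_n|S_n\setminus\mathcal G|\}.$$

**Hierarchical Models.** Here $\ell_n=\ell_n(z,y_n)$ with $z\in\mathbb R^{d_z}$ and $y_n\in\mathbb R^{d_y}$. The bordered block-diagonal family (Tan, 2021; Ko et al., 2024) takes $u=(v,w_1,\dots,w_N)$ and
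$$z=m_0+C_0v,\qquad y_n=m_n+B_nv+C_nw_n.\tag{2}$$
The global columns are those multiplying $v$, and $d^*=d_z+d_y$.

### 2.4 Proximal Operator

Let $\mathcal B$ be the set of parameters with all $|C_{ij}|\le1$. It contains $\lambda^*$ by Lemma 2 below.

Given weights $W_i\ge0$, let $W$ multiply row $i$ of $[m,C]$ by $W_i$. Let $\operatorname{prox}_{\gamma W}$ be the proximal operator of $-\gamma\sum_iW_i\log C_{ii}$ on $\mathcal B$. It keeps $m$, clips off-diagonal entries to $[-1,1]$, and sends the $i$th diagonal entry $t$ to
$$\min\Big\{1,\ \tfrac12\big(t+\sqrt{t^2+4\gamma W_i}\big)\Big\}.$$

## 3 Theoretical Analysis

### 3.1 Limits of the Existing Guarantees

With a common smoothness constant, Theorem 3 of Ko et al. (2024) says that proximal SGD is $\varepsilon$-accurate after
$$\widetilde O\big(N^3(d^*+k_\varphi)\,\kappa^2\,(1+r^2/\varepsilon)\big)$$
queries. Here $r^2$ is the mean squared distance under $q_{\lambda^*}$ to a stationary point of $\ell_n$, averaged over $n$.

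**Remark 1 (The bound to beat).** Their variance bound also controls the estimator that evaluates one random component (compare Domke, 2019; Kim et al., 2024). Subsampling therefore lowers the count to order $N^2/\varepsilon$. We treat this as the baseline.

### 3.2 Complexity of BBVI on Finite-Sum Likelihoods

With $t_j=C_{jj}/C^*_{jj}$, define
$$D(\lambda)=\mathrm D_f(\lambda,\lambda^*),\qquad H(\lambda)=\sum_{j\in\mathcal G}(t_j-1-\log t_j),\qquad P=D+H.$$
The potential $P$ is convex, and $P(\lambda)\ge\frac12\|\lambda-\lambda^*\|^2$.

**Removing the Global Noise.** Let $\lambda^\circ$ be $\lambda$ with its global columns set to zero. This point has a singular scale matrix, yet it remains a good reference point for the energy.

**Lemma 1.** For every $\lambda\in\mathcal B$, we have $D(\lambda^\circ)\le 2P(\lambda)+2d_z$.

The bound involves neither $N$ nor $\kappa$. Moreover, $\nabla f(\lambda^\circ)$ is a sum of $N$ integrals in only $d_y$ dimensions. We estimate each one independently by stratified sampling with budget $M$, as described in Appendix A.2.

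**Gradient Estimators.** Let $\rho_n(u)=(1+|S_n|)/(1+\|u_{S_n}\|^2)$. Draw $u_{S_n}$ from the probability density $\varphi^{\otimes S_n}/\rho_n$, and set
$$g_n(\lambda)=\rho_n(u)\,\nabla_\lambda\ell_n(\mathcal T_\lambda u).$$
This gives two unbiased estimators of $\nabla f$.

- *Subsampled.* Draw $n$ uniformly and let $g=Ng_n$. Put $W_i=1$ for $i\in\mathcal G$. For the other rows put $W_i=(N/\nu_i)\mathbf 1\{i\in I_n\}$, where $\nu_i=|\{n:i\in I_n\}|$.
- *Full-batch, for hierarchical models.* Draw one pair $(v,w)$ from the density above and set every $w_n=w$. Let $g=\sum_ng_n$ and $W_i=1$ for all $i$.

We consider three cases.

| Case | Model | Estimator | $\mathcal L$ |
|---|---|---|---|
| (a) | any | subsampled | $(1+d^*)N^2\kappa^2$ |
| (b) | hierarchical | full-batch | $(1+d^*)N\kappa$ |
| (c) | any with convex $\ell_n$ | subsampled | $(1+d^*)N\kappa$ |

Given a reference point $\tilde\lambda$, let $\hat G$ be the stratified estimate of $\nabla f(\tilde\lambda^\circ)$. The search direction is
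$$p(\lambda)=g(\lambda)-g(\tilde\lambda^\circ)+W\hat G,$$
where both evaluations of $g$ and the weights $W$ use the same draw.

**Theorem 1 (Gradient Variance).** Let Assumptions 1 and 2 hold, let $\lambda,\tilde\lambda\in\mathcal B$, and put $e=\hat G-\nabla f(\tilde\lambda^\circ)$. In each case, conditionally on $\hat G$, we have $\mathbb E\,p(\lambda)=\nabla f(\lambda)+e$ and
$$\mathbb E\|p(\lambda)-W\nabla f(\lambda^*)\|^2\le3\mathcal L\big(2D(\lambda)+4P(\tilde\lambda)+4d_z+\|e\|^2\big).$$
Furthermore, $\hat G$ uses at most $c_0NM$ queries and satisfies
$$\mathbb E\|e\|^2\le c_0Nd^*\kappa^2M^{-1/\alpha},$$
where $c_0$ is a polynomial in $d_y$ and $k_\varphi$.

**Complexity of BBVI.** Start from $\tilde\lambda_0=(0,\mathrm I)$. For $s=0,1,\dots$, while $\delta_s=2^{-s}\delta_0$ exceeds $\varepsilon/2$, run the following epoch.

1. Set
$$\gamma=\frac{\delta_s}{144\mathcal L(\delta_s+d_z)},\qquad T=\lceil12/\gamma\rceil,\qquad M=\big\lceil(24c_0Nd^*\kappa^2/\delta_s)^\alpha\big\rceil.$$
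2. Compute $\hat G$ at $\tilde\lambda_s^\circ$.
3. From $\lambda_0=\tilde\lambda_s$, take $T$ steps $\lambda_{t+1}=\operatorname{prox}_{\gamma W}(\lambda_t-\gamma p(\lambda_t))$, each with a fresh draw.
4. Let $\tilde\lambda_{s+1}$ be the average of $\lambda_1,\dots,\lambda_T$.

Return the last reference point.

**Theorem 2.** Under Assumptions 1 and 2, for every $\varepsilon>0$, this method is $\varepsilon$-accurate and uses only gradients. Put
$$Q=c\,N\big(\Lambda+(Nd^*\kappa^2/\varepsilon)^\alpha\big),$$
where $c$ is polynomial in $d_y$ and $k_\varphi$. With absolute constants in $O(\cdot)$, the sample complexity is at most

- **(a)** $Q+O\big(N^2d^*\kappa^2(\Lambda+d_z/\varepsilon)\big)$ for any model;
- **(b)** $Q+O\big(N^2d^*\kappa\,(\Lambda+d_z/\varepsilon)\big)$ for hierarchical models;
- **(c)** $Q+O\big(Nd^*\kappa\,(\Lambda+d_z/\varepsilon)\big)$ for convex components.

**Remark 2.** Case (a) has the full generality of Ko et al.'s theorem. With $\mathcal G=\emptyset$, its quadratic term depends only logarithmically on $\varepsilon$. Case (b) has the form they conjectured, with a number of full-batch steps linear in $N\kappa$. Case (c) is subquadratic. None of the bounds involves stationary points of the components.

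**Remark 3.** A subsampled step changes only the rows in $I_n\cup\mathcal G$. In a hierarchical model, the update therefore takes $O((d^*)^2)$ arithmetic operations if the averages are maintained lazily.

### 3.3 Hierarchical Models with Nonconvex Components

The exponent in case (c) can also be reached without convex components. The method minimizes over the local blocks separately and searches over the global parameters in an outer loop.

**Theorem 3.** Consider a hierarchical model with the family (2), under Assumptions 1 and 2 alone. For $\varepsilon\in(0,1]$, an $\varepsilon$-accurate solution can be computed with
$$\widetilde O\big(N^{1+\alpha}\,\varepsilon^{-d_z-2}\big)$$
queries. If $\varphi$ is Gaussian, $\alpha$ can be replaced by $\alpha_{\rm G}$. Here $\widetilde O$ hides a constant depending on $d_y,d_z,\kappa,k_\varphi$, and a power of $\Lambda$ depending on $d_z$.

### 3.4 Fundamental Limits of Structured Families

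Let $\mathcal P_N$ be the class of hierarchical targets with convex components, $\mu=1/2$, $L=3/2$ and $R=\sqrt N$.

**Theorem 4.** For each $d_y\ge1$ there is $c>0$ such that the following holds for all $d_z,N\ge1$ and $0<\varepsilon\le cN$. Suppose a randomized algorithm is $\varepsilon$-accurate throughout $\mathcal P_N$. Then, on some member of $\mathcal P_N$, its expected number of queries is at least

1. $cN(N/\varepsilon)^{\alpha}$ for a suitable known density $\varphi$ with $k_\varphi\le4$, which may depend on $N/\varepsilon$;
2. $cN(N/\varepsilon)^{\alpha_{\rm G}}$ for Gaussian $\varphi$;
3. $cN(N/\varepsilon)^{1/3}$ for Gaussian $\varphi$ and $d_y=1$, if queries return only gradients.

Together, the upper and lower bounds give the main result.

**Corollary 1.** Fix $d_y,d_z\ge1$, an upper bound of at least $3$ on $\kappa$, and an upper bound of at least $4$ on $k_\varphi$. Let $\sqrt N\le R\le\operatorname{poly}(N)$.

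- For fixed $\varepsilon\in(0,1]$, the optimal worst-case sample complexity for hierarchical models under Assumptions 1 and 2 is
$$\widetilde\Theta\big(N^{1+d_y/(d_y+2)}\big).$$
- Restricted to Gaussian families, it is $\widetilde\Theta\big(N^{1+d_y/(d_y+4)}\big)$.
- For general $\varphi$ and convex components, it is $\Theta(N(N/\varepsilon)^\alpha)$ as $N\to\infty$, uniformly over $N^{-d_y/2}\le\varepsilon\le1$.

The last claim follows from Theorem 2(c), because $\Lambda+1/\varepsilon=O((N/\varepsilon)^\alpha)$ in that range.

## 4 Discussions

**Conclusions.** The optimal growth with the dataset size is governed by the local dimension and the base distribution. The number of global variables and the order-$N$ condition number do not affect the exponent.

**Related Works.** The closest result is that of Ko et al. (2024). Later analyses cover doubly stochastic gradients (Kim et al., 2024), mean-field families (Kim et al., 2025) and Hessian-based estimators (Kim et al., 2026). To our knowledge, none gives a subquadratic query count in the present setting. Lyu et al. (2026) prove linear convergence with local variables, given exact solutions of subproblems that contain the expectations. Park et al. (2026) prove a query lower bound for Gaussian VI that is nearly linear in the condition number, in growing dimension. Quasi-Monte Carlo was applied to VI by Buchholz et al. (2018) and Liu and Owen (2021).

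Several of our tools come from earlier work.

- The epochs follow SVRG (Johnson & Zhang, 2013; Xiao & Zhang, 2014), with an inexact reference gradient as in Frostig et al. (2015).
- The row weights follow Pedregosa et al. (2017).
- The reweighted noise is the optimal least-squares sampling density for affine functions (Cohen & Migliorati, 2017).
- Miller et al. (2017) and Wang et al. (2024) use control variates centered at the variational mean.
- The integration rates and random-sign lower bounds go back to Bakhvalov (1959); see also Haber (1966).
- The rounding step in Theorem 3 uses Kahane's contraction principle (Ledoux & Talagrand, 1991).

The new steps are the two reductions that remove the global variables from the exponent (Lemma 1 and inequality (7)), and the resulting sharp dependence on $N$.

**Limitations of the Current Theory.** Our upper bounds concern modified algorithms, and we do not sharpen the analysis of plain proximal SGD. Theorem 3 identifies the exponent, but its dependence on $d_z$ and $\varepsilon$ makes it impractical. The optimal joint dependence on $N$, $\varepsilon$ and $\kappa$ remains open. We report no experiments.

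## A Proofs

### A.1 Auxiliary Lemmas

The objective $F$ is strongly convex and diverges when a diagonal entry tends to zero. Hence $\lambda^*$ exists and $\nabla f(\lambda^*)=-\nabla h(\lambda^*)$. With $x^*=\mathcal T_{\lambda^*}u$, this reads
$$\mathbb E\,\nabla\ell(x^*)=0,\qquad \mathbb E[\partial_i\ell(x^*)\,u_j]=\frac{\mathbf 1\{i=j\}}{C^*_{jj}}\quad\text{for all free }(i,j).\tag{3}$$

The next lemma is a structured analogue of bounds in Domke (2020).

**Lemma 2.** Every column $c_j$ of $C^*$ satisfies $\|c_j\|\le1$, and $C^*_{jj}\ge1/(\nu_j\kappa)$. In particular, $\nu_j\kappa\ge1$.

*Proof.* The vector $x'=x^*-c_ju_j$ is independent of $u_j$. By (3) and strong convexity,
$$1=\mathbb E\langle\nabla\ell(x^*)-\nabla\ell(x'),c_ju_j\rangle\ge\|c_j\|^2.$$
Since $\partial_j\ell$ is $\nu_j\kappa$-Lipschitz,
$$1/C^*_{jj}=\mathbb E\big[(\partial_j\ell(x^*)-\partial_j\ell(x'))u_j\big]\le\nu_j\kappa\|c_j\|\le\nu_j\kappa.\qquad\square$$

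**Lemma 3 (Stratification).** Let $w\sim\varphi^{\otimes b}$ and let $M\ge1$ be an integer. Each expectation below has an unbiased estimator that uses at most $cM$ evaluations, where $c$ is polynomial in $b$ and $k_\varphi$.

1. If $\|\psi(w)-\psi(w')\|\le K(1+\|w\|+\|w'\|)\|w-w'\|$, then $\mathbb E\psi(w)$ is estimated with mean squared error at most $cK^2M^{-1-2/b}$.
2. If $\chi$ is $K$-Lipschitz, the same bound holds for $\mathbb E[\chi(w)(1,w^\top)]$.
3. Let $\varphi$ be Gaussian, let $\psi$ be real-valued and $K$-smooth, and put $s(w)=(1,w,ww^\top-\mathrm I)$. From evaluations of $\psi$ and $\nabla\psi$, the quantity $\mathbb E[\psi(w)s(w)]$ is estimated with mean squared error at most $cK^2M^{-1-4/b}$.

*Proof.* Choose $J$ with $2^{Jb}\le M<2^{(J+1)b}$, and put $\eta=2^{-J}\le2M^{-1/b}$. Define the shells $A_0=[-1,1]^b$ and $A_j=\{2^{j-1}<\|w\|_\infty\le2^j\}$ for $1\le j\le J$. Their probabilities $P_j$ satisfy
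$$\textstyle\sum_j16^jP_j\le1+16bk_\varphi.$$

Cut $[-2^j,2^j]^b$ into $2^{(J-j)b}$ equal cubes and intersect them with $A_j$. This gives at most $2M$ cells in total. A cell in shell $j$ has diameter at most $2\sqrt b\,4^j\eta$. One exterior cell remains, with probability at most $bk_\varphi\eta^4$.

In a cell of shell $j$ with probability $q>0$, draw $\lceil16^jqM\rceil$ independent points from the conditional law. In the exterior cell, draw $M$ points. Sum the cell averages, weighted by the cell probabilities. The result is unbiased and uses at most $cM$ points.

Suppose the integrand is within $\omega_j$ of a constant on each cell of shell $j$. The shells then contribute variance at most
$$M^{-1}\textstyle\sum_jP_j16^{-j}\omega_j^2.\tag{4}$$

For part 1, take $\omega_j=6bK8^j\eta$. Then (4) is at most $cK^2\eta^2/M$. The exterior contributes at most $bk_\varphi\eta^4M^{-1}\mathbb E\|\psi(w)-\psi(0)\|^2\le cK^2\eta^4/M$.

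For part 2, apply part 1 to $(\chi(w)-\chi(0))(1,w^\top)$ and add $\chi(0)(1,0^\top)$.

For part 3, subtract in each cell the first-order Taylor polynomial of $\psi$ at a point of that cell. Use the origin for the exterior cell. The product of this polynomial with $s$ is integrated without further evaluations. In shell $j$, the remainder times $s$ has norm at most $\omega_j=cK(4^j\eta)^24^j$. For a Gaussian, $\sum_j256^jP_j\le c$. Hence both (4) and the exterior contribution are at most $cK^2\eta^4/M$. $\square$

**Lemma 4 (Nested Ternary Search).** Let $V$ be convex and $K$-Lipschitz on $[0,1]^k$. Suppose each evaluation has error at most $\zeta$, and let $J$ satisfy $(2/3)^JK\le\zeta$. Put $e_k=(2J+2)^k\zeta$. Then $(2J+1)^k$ evaluations yield an evaluated point $\hat\theta$ with $V(\hat\theta)-\min V\le e_k-\zeta$.

*Proof.* We use induction on $k$, the case $k=0$ being trivial. The function $U(t)=\min V(t,\cdot)$ is convex and $K$-Lipschitz. The procedure in dimension $k-1$ evaluates it to within $e_{k-1}$.

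Evaluate $U$ at the trisection points $t_1<t_2$ of the current interval. Discard the outer third next to the point with the larger reported value, say $t_2$. Then $U(t_2)\ge U(t_1)-2e_{k-1}$. By convexity, $U\ge U(t_2)-2e_{k-1}$ on the discarded third. So each round raises the minimum over the interval by at most $2e_{k-1}$.

After $J$ rounds, every remaining $t$ has $U(t)\le\min V+2Je_{k-1}+\zeta$. One more recursive call at such a $t$ gives a point with gap at most $(2J+1)e_{k-1}\le e_k-\zeta$. $\square$

### A.2 Gradient Variance Bound (Lemma 1 and Theorem 1)

*Proof of Lemma 1.* Jensen's inequality over the global noise gives $f(\lambda^\circ)\le f(\lambda)$. By (3), $\langle\nabla f(\lambda^*),\lambda-\lambda^\circ\rangle=\sum_{j\in\mathcal G}t_j$. Therefore
$$D(\lambda^\circ)\le D(\lambda)+\textstyle\sum_{j\in\mathcal G}t_j.$$
The claim follows from $t\le2(t-1-\log t)+2\log2$, which holds for all $t>0$. $\square$

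*Proof of Theorem 1.*

**Expected smoothness.** We first show that, for all $\lambda,\lambda'$, singular or not,
$$\mathbb E\|g(\lambda)-g(\lambda')\|^2\le2\mathcal L\,\mathrm D_f(\lambda,\lambda').\tag{5}$$
Put $\Delta_n=\nabla\ell_n(\mathcal T_\lambda u)-\nabla\ell_n(\mathcal T_{\lambda'}u)$. The difference $g_n(\lambda)-g_n(\lambda')$ consists of the location and free entries of $\rho_n\Delta_n(1,u^\top)$. Its squared norm is at most $\rho_n^2(1+\|u_{S_n}\|^2)\|\Delta_n\|^2$. Writing $\mathbb E_\varphi$ for expectation without reweighting, we get
$$\mathbb E\|g_n(\lambda)-g_n(\lambda')\|^2\le(1+d^*)\,\mathbb E_\varphi\|\Delta_n\|^2.$$

For the subsampled estimator, the left side of (5) is therefore at most $(1+d^*)N\sum_n\mathbb E_\varphi\|\Delta_n\|^2$. In case (a), use
$$\mathbb E_\varphi\|\Delta_n\|^2\le\kappa^2\|\lambda-\lambda'\|^2\le2\kappa^2\mathrm D_f(\lambda,\lambda').$$
In case (c), apply (1) to each $\ell_n$ and use
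$$\textstyle\sum_n\mathbb E_\varphi\,\mathrm D_{\ell_n}(\mathcal T_\lambda u,\mathcal T_{\lambda'}u)=\mathrm D_f(\lambda,\lambda').\tag{6}$$

In case (b), all weights $\rho_n$ coincide, and each row involves only $v$ and one copy of $w$. The same calculation bounds the left side of (5) by $(1+d^*)\mathbb E_\varphi\|\sum_n\Delta_n\|^2$. Apply (1) to the $N\kappa$-smooth function $\ell$. Identity (6) still holds, since each component sees the correct marginal law. This proves (5).

**The search direction.** The mean is as stated because $\mathbb EW_i=1$. With $X=g(\tilde\lambda^\circ)-g(\lambda^*)$,
$$p(\lambda)-W\nabla f(\lambda^*)=[g(\lambda)-g(\lambda^*)]-[X-W\mathbb EX]+We.$$
If $W_i$ is identically one, then $W_i\mathbb EX_i$ is the mean of row $X_i$. Otherwise it is the conditional mean of $X_i$ given $\mathbf 1\{i\in I_n\}$, because $X_i=0$ when $i\notin I_n$. Thus, by (5) and Lemma 1,
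$$\mathbb E\|X-W\mathbb EX\|^2\le\mathbb E\|X\|^2\le4\mathcal L\big(P(\tilde\lambda)+d_z\big).$$
Lemma 2 gives $\mathbb EW_i^2\le N\kappa\le\mathcal L$, so $\mathbb E\|We\|^2\le\mathcal L\|e\|^2$. The first bracket is bounded by (5). The squared norm of a sum of three terms is at most three times the sum of their squared norms, which gives the claim.

**The reference gradient.** At $\tilde\lambda^\circ$, the vector $\chi_n=\nabla\ell_n(\mathcal T_{\tilde\lambda^\circ}u)$ depends only on $w=u_{S_n\setminus\mathcal G}$. Pad $w$ to dimension $d_y$ if necessary. Since $|I_n|\le d^*$ and $\tilde\lambda\in\mathcal B$, the map $\chi_n$ is $\kappa\sqrt{d^*d_y}$-Lipschitz.

The contribution of $\ell_n$ to $\nabla f(\tilde\lambda^\circ)$ vanishes in the global columns. Its remaining entries are entries of $\mathbb E[\chi_n(w)(1,w^\top)]$. Estimate these by Lemma 3(2), independently for each $n$, and let $\hat G$ be the sum. The errors are centered and independent, so their second moments add. Since $1+2/d_y=1/\alpha$, the bound follows. $\square$

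### A.3 Complexity with General Location-Scale Families (Theorem 2)

Fix an epoch, and condition on $\tilde\lambda=\tilde\lambda_s$ and $\hat G$. Put $r_t=\|\lambda_t-\lambda^*\|^2$ and $q_t=p(\lambda_t)-W\nabla f(\lambda^*)$.

**One step.** Let $h_i=-\log C_{ii}$. For a row with $W_i>0$, optimality of the proximal step gives
$$\lambda_{t,i}-\lambda_i^*-\gamma q_{t,i}=\lambda_{t+1,i}-\lambda_i^*+\gamma W_i\big(b_i-\nabla h_i(\lambda_i^*)\big),$$
where $b_i$ is a subgradient at $\lambda_{t+1,i}$ of $h_i$ restricted to $\mathcal B$. Since $\lambda^*\in\mathcal B$,
$$\langle b_i-\nabla h_i(\lambda_i^*),\lambda_{t+1,i}-\lambda_i^*\rangle\ge\mathrm D_{h_i}(\lambda_{t+1,i},\lambda_i^*)\ge0.$$
A row with $W_i=0$ is unchanged and has $q_{t,i}=0$. Square and sum over the rows, recalling that $W_i=1$ on $\mathcal G$. This gives
$$r_{t+1}+2\gamma H(\lambda_{t+1})\le\|\lambda_t-\lambda^*-\gamma q_t\|^2.$$

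Let $\mathbb E_t$ denote expectation over the current draw. Strong convexity and Young's inequality give
$$\langle\mathbb E_tq_t,\lambda_t-\lambda^*\rangle\ge D(\lambda_t)+\tfrac12r_t+\langle e,\lambda_t-\lambda^*\rangle\ge D(\lambda_t)-\tfrac12\|e\|^2.$$
Theorem 1 and $6\gamma\mathcal L\le1$ now yield
$$\mathbb E_t\big[r_{t+1}+2\gamma H(\lambda_{t+1})\big]+\gamma D(\lambda_t)\le r_t+12\gamma^2\mathcal L\big(P(\tilde\lambda)+d_z\big)+2\gamma\|e\|^2.$$

**One epoch.** Sum over $t=0,\dots,T$, where the last step is used only in the analysis. Convexity of $P$ and $r_0\le2P(\tilde\lambda)$ give
$$\mathbb E\,P(\tilde\lambda_{s+1})\le\frac{2P(\tilde\lambda)}{\gamma T}+24\gamma\mathcal L\big(P(\tilde\lambda)+d_z\big)+4\|e\|^2.$$
If $\mathbb EP(\tilde\lambda_s)\le\delta_s$, each of the three terms has expectation at most $\delta_s/6$. Hence $\mathbb EP(\tilde\lambda_{s+1})\le\delta_{s+1}$.

**Conclusion.** By Lemma 2,
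$$P(\tilde\lambda_0)\le\tfrac12N\kappa(R^2+4d)+dN\kappa\le\delta_0.$$
By induction, the output satisfies $\mathbb E\|\hat\lambda-\lambda^*\|^2\le2\,\mathbb EP(\hat\lambda)\le\varepsilon$.

There are $O(\Lambda)$ epochs, each with $\delta_s>\varepsilon/2$. Summing geometric series, and using $\alpha\ge1/3$,
$$\textstyle\sum_sT=O\big(\mathcal L(\Lambda+d_z/\varepsilon)\big),\qquad \sum_sM=O\big(\Lambda+(c_0Nd^*\kappa^2/\varepsilon)^\alpha\big).$$
A step costs two queries in cases (a) and (c), and $2N$ queries in case (b). Each reference gradient costs at most $c_0NM$. $\square$

### A.4 Complexity with Nonconvex Components (Theorem 3)

Constants here may depend on $d_y,d_z,\kappa,k_\varphi$. Let $\bar\alpha$ be $\alpha$ in general and $\alpha_{\rm G}$ in the Gaussian case.

Write $\theta=(m_0,C_0)$ and $\xi_n=(m_n,B_n,C_n)$. Restrict locations to $[-R,R]$ and scale entries to $[-1,1]$. Require global diagonal entries to be at least $1/(N\kappa)$ and local ones to be at least $1/\kappa$. By Lemma 2, the resulting box $\Theta\times\Xi^N$ contains $\lambda^*$.

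**Step 1: Rounding the global noise.** Put
$$\delta=\frac{\varepsilon}{32d_z},\qquad\tau^2=\frac{\varepsilon}{16N\kappa\,d\,d_z(1+k_\varphi)}.$$
Let $\bar v_i=v_i\mathbf 1\{\tau\le|v_i|\le1/\tau\}$. Obtain $\hat v_i$ by rounding $|\bar v_i|$ down to an integer power of $e^\delta$, keeping the sign and leaving zero unchanged. Then
$$|\hat v_i|\le|v_i|,\qquad e^{-\delta}|\bar v_i|\le|\hat v_i|,\qquad\mathbb E(v_i-\bar v_i)^2\le(1+k_\varphi)\tau^2.$$
In particular, $\frac12\le\mathbb E\hat v_i^2\le1$. The vector $\hat v$ takes $K=O((\Lambda/\varepsilon)^{d_z})$ values.

Let $\bar f$ and $\hat f$ be the energies with $v$ replaced by $\bar v$ and $\hat v$, and put $\hat F=\hat f+h$. For $\lambda$ in the box, let $\lambda'$ be $\lambda$ with its global columns multiplied by $e^{-\delta}$.

Given the magnitudes $|v_i|$, the signs $s_i$ are independent and uniform. For any convex $G$, the function $a\mapsto\mathbb E\,G(s_1a_1,\dots,s_{d_z}a_{d_z})$ is even and convex in each coordinate. It is therefore nondecreasing in each $|a_i|$. This gives
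$$\hat f\le f,\qquad\bar f(\lambda')\le\hat f(\lambda).$$

Symmetry also gives $\mathbb E[v-\bar v\mid\bar v]=0$, so the linear term vanishes in the smoothness inequality for $\ell$. The global columns have total squared norm at most $dd_z$. Hence
$$f(\lambda')\le\bar f(\lambda')+\tfrac12N\kappa\,dd_z(1+k_\varphi)\tau^2=\bar f(\lambda')+\varepsilon/32.$$
Finally, $h(\lambda')=h(\lambda)+\varepsilon/32$ and $\hat F(\lambda^*)\le F(\lambda^*)$. Therefore
$$F(\lambda')-F(\lambda^*)\le\hat F(\lambda)-\min_{\Theta\times\Xi^N}\hat F+\varepsilon/16.\tag{7}$$

**Step 2: Solving the local problems.** Fix $\theta\in\Theta$ and $\zeta\in(0,1]$. The objective separates as
$$\hat F=-\log\det C_0+\textstyle\sum_n\Phi_n(\xi_n),\qquad\Phi_n(\xi_n)=\hat f_n(\xi_n)-\log\det C_n.$$
Up to a constant, $\ell_n(z,\cdot)$ is a restriction of $\ell$, so it is $1$-strongly convex. Since $\frac12\le\mathbb E\hat v_i^2\le1$, the local energy $\hat f_n$ is $\frac12$-strongly convex and $\kappa$-smooth.

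For each value of $\hat v$, put $\psi(w)=\ell_n(m_0+C_0\hat v,\ m_n+B_n\hat v+C_nw)$. We need to estimate $\mathbb E\psi$ and $\mathbb E[\nabla_y\ell_n\,(1,w^\top)]$.

- For general $\varphi$, apply Lemma 3(1) to $\psi(w)-\langle\nabla\psi(0),w\rangle$, and Lemma 3(2) to $\nabla_y\ell_n$.
- For Gaussian $\varphi$, apply Lemma 3(3). Integration by parts gives
$$\mathbb E[\nabla_y\ell_n\,(1,w^\top)]=C_n^{-\top}\,\mathbb E[\psi(w)\,(w,\ ww^\top-\mathrm I)],$$
and both $C_n$ and $C_n^{-1}$ are bounded on $\Xi$.

Now average over the $K$ values of $\hat v$. The gradient in $B_n$ carries an extra factor $\hat v$, and $\mathbb E\|\hat v\|\le\sqrt{d_z}$. Thus $O(KM)$ queries estimate $\hat f_n$ and $\nabla\hat f_n$ with mean squared error $\sigma^2=O(M^{-1/\bar\alpha})$. Choose $M=O((N/\zeta^2)^{\bar\alpha})$ so that $\sigma^2\le\zeta^2/(400N)$.

Run proximal gradient descent for $\Phi_n$ on $\Xi$, with stepsize $1/\kappa$ and fresh estimates. Consider a step $\xi\mapsto\xi^+$ with gradient error $e$. Smoothness, convexity and optimality of the proximal step give, for all $\xi'\in\Xi$,
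$$\begin{aligned}\Phi_n(\xi^+)&\le\Phi_n(\xi')+\tfrac\kappa2\|\xi'-\xi\|^2-\tfrac\kappa2\|\xi'-\xi^+\|^2+\langle e,\xi'-\xi^+\rangle\\&\le\Phi_n(\xi')+\tfrac\kappa2\|\xi'-\xi\|^2+\|e\|^2/(2\kappa).\end{aligned}$$
Let $\xi^*$ minimize $\Phi_n$ on $\Xi$, and put $\Gamma=\Phi_n(\xi)-\Phi_n(\xi^*)\ge\frac14\|\xi-\xi^*\|^2$. Taking $\xi'=\xi^*$ shows that the expected gap after one step is $O(R^2)$. Taking $\xi'=\xi+(\xi^*-\xi)/(4\kappa)$ gives
$$\mathbb E\,\Gamma^+\le\Big(1-\frac1{8\kappa}\Big)\Gamma+\frac{\sigma^2}{2\kappa}.$$
The fixed point of this recursion is $4\sigma^2$. After $O(\log(2NR/\zeta))$ steps, each local gap therefore has expectation at most $\zeta/(20N)$.

**Step 3: Evaluating the profile.** Let $V(\theta)=\min_{\Xi^N}\hat F(\theta,\cdot)$. Step 2 returns a point whose total gap has expectation at most $\zeta/20$. Estimate the $N$ local energies at that point independently. Their sum has variance at most $N\sigma^2\le\zeta^2/400$.

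The resulting estimate $\tilde V$ satisfies $\mathbb E|\tilde V-V(\theta)|\le\zeta/10$. By Markov's and Hoeffding's inequalities, the median of $O(\log(1/\beta))$ repetitions is within $\zeta$ of $V(\theta)$ with probability at least $1-\beta$.

**Step 4: Optimizing the global parameters.** The function $V$ is convex, because $\hat F$ is jointly convex. By (3), $\|\nabla\ell(x)\|\le N\kappa\,\mathbb E\|x-x^*\|$. Together with the bounds defining the box, this shows that $V$ is $\operatorname{poly}(N,R)$-Lipschitz after $\Theta$ is rescaled to a unit cube. The cube has dimension $k=d_z(d_z+3)/2$.

Apply Lemma 4 with $\zeta=\varepsilon/(16(2J+2)^k)$. Its condition holds for some $J=O(\Lambda)$. If every evaluation is accurate, it returns $\hat\theta$ with $V(\hat\theta)-\min V\le\varepsilon/16$.

Run Step 2 once more at $\hat\theta$, and return the corresponding $\lambda'$. Conditionally on accurate evaluations, (7) gives
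$$\mathbb E\|\lambda'-\lambda^*\|^2\le2\,\mathbb E[F(\lambda')-F(\lambda^*)]\le3\varepsilon/8.$$
Every possible output has squared error at most $\operatorname{poly}(N,R)$. By a union bound, some $\beta$ with $\log(1/\beta)=O(\Lambda)$ limits the contribution of inaccurate evaluations to $\varepsilon/2$.

The total number of queries is
$$\widetilde O(NKM)=\widetilde O\big(N^{1+\bar\alpha}\varepsilon^{-d_z-2\bar\alpha}\big).$$
Since $\bar\alpha<1$, this proves the theorem. $\square$

### A.5 Lower Bounds (Theorem 4)

Write $b=d_y$.

**Reduction.** Suppose we have smooth functions $\psi_1,\dots,\psi_M$ on $\mathbb R^b$ with disjoint supports. For gradient-only queries, only their gradients need disjoint supports. Suppose each $\psi_j$ is $1$-smooth and $1$-Lipschitz, and that for some $a>0$ and $K\ge1$,
$$a_j:=\mathbb E\,\partial_1\psi_j(w)\ge a,\qquad\big\|\mathbb E[\nabla\psi_j(w)(1,w^\top)]\big\|\le Ka.\tag{8}$$

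Let $\beta=1/(8K)$. Draw independent uniform signs $\sigma_{nj}$, and define
$$\ell_n(z,y_n)=\tfrac12\|z\|^2+\tfrac12\|y_n\|^2+\beta\Psi_n(y_n),\qquad\Psi_n=\textstyle\sum_j\sigma_{nj}\psi_j.$$
Each $\ell_n$ is $\frac12$-strongly convex in its own variables and $\frac32$-smooth. By Jensen's inequality and uniqueness of the optimum, $B_n^*=0$. Hence $\xi_n^*=(m_n^*,C_n^*)$ minimizes
$$\tfrac12\|\xi\|^2-\log\det C+\beta\phi_n(\xi),\qquad\phi_n(m,C)=\mathbb E\,\Psi_n(m+Cw).$$
Stationarity gives $m_n^*=-\beta\nabla_m\phi_n(\xi_n^*)$. So $\|m_n^*\|\le1$, and the target lies in $\mathcal P_N$.

This objective is $\frac12$-strongly convex. Its gradient at $\xi^0=(0,\mathrm I)$ is $\beta\nabla\phi_n(\xi^0)$. By (8) and independence of the signs,
$$\mathbb E\|\xi_n^*-\xi^0\|^2\le4\beta^2MK^2a^2.$$
Let $X_n=-\beta\sum_j\sigma_{nj}a_j=-\beta\,\partial_{m_1}\phi_n(\xi^0)$. Since $\phi_n$ is $1$-smooth,
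$$\mathbb E(m^*_{n,1}-X_n)^2\le\beta^2\,\mathbb E\|\xi_n^*-\xi^0\|^2\le\beta^2Ma^2/16.\tag{9}$$

The answer to a query depends on at most one sign, and we reveal that sign to the algorithm. Given the transcript and the algorithm's randomness, the unrevealed signs remain independent and uniform.

Suppose the expected number of queries is at most $NM/2$. Then at least $NM/2$ signs remain unrevealed on average. Taking conditional variances,
$$\mathbb E\textstyle\sum_n(\hat m_{n,1}-X_n)^2\ge\beta^2a^2NM/2.$$
Combining this with (9) by the triangle inequality in $L^2$ gives
$$\mu\,\mathbb E\|\hat\lambda-\lambda^*\|^2\ge\frac12\Big(\frac1{\sqrt2}-\frac14\Big)^2\beta^2a^2NM\ge\frac{NMa^2}{640K^2}.\tag{10}$$

**Constructions.** In each case, $s\ge1$ is an integer. The function $\psi$ is a fixed smooth function with compact support in $(-\frac12,\frac12)^b$ and $1$-Lipschitz gradient. Constants depend only on $b$.

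*Part 1.* Put $\eta^2=48/(16s^2-3)$. Let $\varphi$ be uniform on the union of the $2s$ intervals of length $\eta/2$ centered at $(i+\frac12)\eta$, for $-s\le i<s$. This density is symmetric and has variance
$$\eta^2\Big(\frac{4s^2-1}{12}+\frac1{48}\Big)=1.$$
Its support lies in $[-2,2]$, so $k_\varphi\le4$.

The product law is uniform on $M=(2s)^b$ small cubes, with centers $x_j$. Choose $\psi$ equal to $c_1y_1$ on $[-\frac14,\frac14]^b$ for a small $c_1>0$, and put $\psi_j(y)=\eta^2\psi((y-x_j)/\eta)$. Then
$$\mathbb E[\nabla\psi_j(w)(1,w^\top)]=\frac{c_1\eta}{M}\,\mathbf e_1(1,x_j^\top).$$
So (8) holds with $a=c_1\eta/M$ and $K=\sqrt{1+4b}$. This gives $Ma^2\asymp M^{-1-2/b}$.

*Part 2.* Tile $[1,2]^b$ by $M=s^b$ cubes of side $\eta=1/s$, with centers $x_j$. Take $\psi\ge0$ not identically zero, and put $\psi_j(y)=\eta^2\psi((y-x_j)/\eta)$. Gaussian integration by parts gives
$$\mathbb E[\nabla\psi_j(w)(1,w^\top)]=\mathbb E[\psi_j(w)(w,\ ww^\top-\mathrm I)].$$
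On $[1,2]^b$ we have $w_1\ge1$, and the Gaussian density is bounded above and below. So (8) holds with $a\asymp\eta^{b+2}$ and constant $K$. This gives $Ma^2\asymp M^{-1-4/b}$.

*Part 3.* Take $b=1$ with the same cells and the same $\psi$. Let $\psi_j$ be an antiderivative of $\eta\,\psi((y-x_j)/\eta)$. The derivatives have disjoint supports, and (8) holds with $a\asymp\eta^2$ and constant $K$. This gives $Ma^2\asymp M^{-3}$.

**Conclusion.** In each part, the right side of (10) is at least $c_2NM^{-1/\bar\alpha}$, where $\bar\alpha$ is the claimed exponent. Choose the largest admissible $M$ for which this exceeds $\varepsilon$. Such an $M$ exists when $\varepsilon\le cN$.

Consecutive admissible values differ by a factor of at most $2^b$, so $M\ge2^{-b}(c_2N/\varepsilon)^{\bar\alpha}$. By (10), an $\varepsilon$-accurate algorithm makes more than $NM/2$ queries on average over the signs. It therefore does so, in expectation, on at least one target. $\square$
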